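# LOWER BOUNDS FOR DUAL DYNAMIC PROGRAMMING AT A TERMINAL MANIFOLD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study problems of Bolza with a terminal manifold of dimension $m\ge1$ and codimension $k\ge1$, a smooth Hamiltonian, and a maximizing control that determines the multiplier up to scale. Suppose that all normal and abnormal extremals ending at one point are to be verified by dual functions with Lipschitz gradient. Then the problem must be written in $N$ systems of variables, where $k+1\le N+\rho(m^N/2)$ and $\rho$ is the Radon–Hurwitz function. This bound is attained when $m$ is an odd multiple of a power of $16$, or a large odd multiple of $2^\nu$ with $\nu\ge4$, $\nu\ne7,11$. A second bound, attained when $4\nmid m$, is proved for fields of extremals without the Lipschitz assumption.

## 1. INTRODUCTION

Our subject is the problem

$$(1)\qquad \text{minimize }\int_a^b L(t,x(t),u(t))\,dt+l(x(b))$$

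under the constraints

$$(2)\qquad \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\ \text{ a.e.},\qquad x(a)\text{ given}.$$

The function $l$ is of class $C^\infty$ on a closed $C^\infty$ submanifold $M\subset R^n$ of dimension $m\ge1$ and codimension $k\ge1$, and equals $+\infty$ elsewhere. Multipliers range over $\Pi=\{p=(y^0,y)\in R^{n+1}:y^0\le0,\ p\ne0\}$. We work under the following regularity hypothesis.

**(R)** $U$ is compact and $f,L$ are continuous. For $p\in\Pi$ the function $u\mapsto y^0L+yf$ has a unique maximum point $u^*(t,x,p)$, and its maximum $H(t,x,p)$ is $C^\infty$ on $[a,b]\times R^n\times\Pi$. If $u^*(t,x,p)=u^*(t,x,p')$, then $p'$ is a positive multiple of $p$.

Thus $H_p=(L,f)$, evaluated at $u^*$. An *extremal* is a solution, for $t\le b$ near $b$, of

$$(3)\qquad \dot x=H_y,\quad \dot y=-H_x,\quad \dot y^0=0,\qquad x(b)\in M,\quad y(b)=y^0\,dl\ \text{ on }T_{x(b)}M,$$

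with the control $u^*$. Positively proportional multipliers are identified. The extremal is *abnormal* if $y^0=0$.

Nowakowski's dual dynamic programming [11], which grew out of the field theory of [10], replaces the value function by a function $V(t,p)=V_p(t,p)p$ of the multiplier. The state is recovered as $-V_y$ and the cost as $V_{y^0}$. The verification theorem [11, Theorem 3.1] requires

$$(4)\qquad V_t+H(t,-V_y,p)=0,$$

$$(5)\qquad V_{y^0}(b,p)=l(-V_y(b,p))\quad\text{for }y^0<0.$$

It also requires a curve $\bar p(t)$ along which the candidate pair $x(t),u(t)$ satisfies

$$(6)\qquad x(t)=-V_y(t,\bar p(t)),\qquad V_t(t,\bar p(t))+\bar y^0L(t,x(t),u(t))+\bar y(t)f(t,x(t),u(t))=0.$$

The candidate is then compared with trajectories of the form $-V_y(t,p(t))$. An advantage stressed in [11] is that $y^0=0$ is allowed. Calmness, which Lipschitz verification functions of the state need [6], is therefore not assumed.

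The existence of $V$ is a hypothesis in [11], as is that of its counterpart in later sufficient conditions such as [9]. It depends on the variables in which the problem is written, so one may hope to secure it by changing them. Fix $x_1\in M$. A *chart* consists of new coordinates $\tilde x=\Phi(t,x)$ and a scalar function $G(t,x)$, both $C^2$ near $(b,x_1)$, with $\Phi_x$ invertible. It gives the locally equivalent problem

$$(7)\qquad \tilde f=\Phi_t+\Phi_xf,\qquad \tilde L=L-G_t-G_xf,\qquad \tilde l=l+G(b,\cdot).$$

In the following definitions, (4)–(6) refer to the data (7).

A *dual function* in a chart is a function $V$ on a relatively open set $P\subset[a,b]\times\Pi$ that is conic in $p$. We require that $V$ be positively homogeneous of degree one in $p$, that $V_p(b,\cdot)$ exist, and that (5) hold.

The function $V$ *represents* an extremal if there is a continuous curve $\bar p(t)$, defined for $t$ near $b$ and with graph in $P$, along which (4) and (6) hold a.e., with the first equality in (6) holding also at $t=b$.

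It *verifies* the extremal if, in addition, $-V_y(b,\cdot)$ maps every neighborhood of $\bar p(b)$ onto a set of positive measure in the terminal manifold. Without this condition, the competitors whose multipliers stay close to $\bar p$ would all end in a null subset of the target.

We study two numbers.

* $N$ is the least number of charts such that every extremal ending at $x_1$ is verified, in one of them, by a dual function with $V_p(b,\cdot)$ locally Lipschitz.
* $N_0$ is the least number of charts such that every extremal ending at $x_1$, together with all extremals having nearby terminal data, is represented by a single dual function in one of them. No further regularity is assumed.

In both cases a chart may carry any number of dual functions.

Write $m=2^\nu\cdot\text{odd}$. Put $\rho(2^{4s+r}\cdot\text{odd})=8s+2^r$ for $0\le r\le3$, and $\rho=0$ at nonintegers. The purpose of this paper is to show that, under (R), $N$ depends only on $m$ and $k$ and satisfies

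$$(8)\qquad k+1\le N+\rho(m^N/2).$$

Moreover, $N$ is the least solution of (8) if $4\mid\nu$. The same holds if $\nu\ge4$, $\nu\ne7,11$, and $m$ is large in terms of $\nu$ alone (Theorem 4.1). We also prove that $N_0\ge(k+1)/2^\nu$, and that $N_0=1$ forces $m\ge2^{(k-1)/2}$ (Theorem 4.2). For odd $m$, both numbers equal $k+1$. So no change of variables turns the hypothesis of [11] into a general existence theorem, even locally and for a linear convex problem.

The proofs lead to a question on $N$ linear families of symmetric matrices. For $N=1$ it was answered by Adams, Lax, and Phillips [3], whose theorem is the case $N=1$ of (8). We know of no earlier treatment of $N\ge2$. It turns out that $N$ families can do strictly better than $N$ copies of the optimal single family. Ovsienko and Tabachnikov [12] found a related obstruction for fibrations by skew planes, and we use their argument for the case $N_0=1$. Topological methods for linear families of Hessians in control theory go back to Agrachev [4].

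## 2. THE DUAL FUNCTION AT THE TERMINAL MANIFOLD

Fix a chart, and relate the old and new multipliers by $y=\tilde y\Phi_x-y^0G_x$. Then $y^0\tilde L+\tilde y\tilde f$ differs from $y^0L+yf$ by a term independent of $u$, and the transversality condition in (3) keeps its form.

After translating and permuting the new coordinates, the terminal manifold is locally a graph $\{(\xi,F_1(\xi),\dots,F_k(\xi)):\xi\in R^m\}$, with $x_1$ at $\xi=0$. Let $F_0(\xi)$ be the value of $\tilde l$ on this graph. For $\lambda=(\lambda_0,\dots,\lambda_k)$ put

$$g_\lambda=\sum_{j=0}^k\lambda_jF_j,\qquad A(\lambda)=D^2g_\lambda(0).$$

Transversality says that the new terminal multiplier is

$$(9)\qquad \bigl(-\lambda_0,\,-\nabla g_\lambda(\xi),\,\lambda_1,\dots,\lambda_k\bigr),\qquad \lambda_0\ge0,\quad\lambda\ne0.$$

We label the extremal by $(\xi,\lambda)$. At $\xi=0$, the labels $\lambda$ in two charts differ by a linear isomorphism that preserves $\lambda_0$. We use this isomorphism to identify them.

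**Proposition 2.1.** *If $V$ represents the extremal $(\xi,\lambda)$, then $\bar p(b)$ is a positive multiple of (9). If $V$ represents $(\xi,\lambda)$ for a fixed $\lambda$ and all $|\xi|\le r$, then $\nabla g_\lambda$ is injective on this ball.*

*Proof.* By (4) and (6), for almost every $t$ the control of the extremal maximizes $\bar y^0\tilde L+\bar y(t)\tilde f$. By (R), $\bar p(t)$ is then a positive multiple of the transformed multiplier of the extremal. By continuity this also holds at $t=b$.

Since $V_y$ is homogeneous of degree zero, the value of $-V_y(b,\cdot)$ at (9) is $(\xi,F_1(\xi),\dots,F_k(\xi))$. Hence $\lambda$ and $\nabla g_\lambda(\xi)$ determine $\xi$. ∎

**Proposition 2.2.** *If $V$ verifies the extremal $(0,\bar\lambda)$ and $V_p(b,\cdot)$ is locally Lipschitz, then $A(\bar\lambda)$ is invertible.*

*Proof.* Write $p=(-\lambda_0,\eta,\lambda_1,\dots,\lambda_k)$ with $\eta\in R^m$, and put $v(\eta,\lambda)=V(b,p)$ and $\xi=-v_\eta$. By Proposition 2.1 we may assume that $\bar p(b)$ is the point $(\bar\eta,\bar\lambda)$, where $\bar\eta=-\nabla g_{\bar\lambda}(0)$. At this point $\xi=0$. Near it, (5) gives

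$$-v_{\lambda_j}=F_j(\xi),\qquad j=0,\dots,k,$$

first for $\lambda_0>0$ and then, by continuity, for $\lambda_0=0$. The second derivative of $v$ is symmetric a.e., so

$$(10)\qquad \xi_{\lambda_j}=\xi_\eta\nabla F_j(\xi)\quad\text{a.e.}$$

Thus $\xi$ is annihilated a.e. by the Lipschitz vector fields $\partial_{\lambda_j}-\nabla F_j(\xi)\cdot\partial_\eta$. Their flows are bi-Lipschitz. By Fubini's theorem and continuity, $\xi$ is constant along all their trajectories.

Let $O$ be a small neighborhood of $(\bar\eta,\bar\lambda)$. Following the $k+1$ flows in turn, we find a smaller neighborhood $O'$ with this property: every value of $\xi$ on $O'$ is taken on each slice $O\cap\{\lambda=\lambda^*\}$ with $\lambda^*$ close to $\bar\lambda$ and $\lambda_0^*>0$. By assumption $\xi(O')$ has positive measure. The area formula on the slices and Fubini's theorem show that $\det\xi_\eta\ne0$ on a set $Q\subset O$ of positive measure.

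Since $\xi$ is homogeneous of degree zero, Euler's identity and (10) give $\xi_\eta(\eta+\nabla g_\lambda(\xi))=0$ a.e. Hence $\eta+\nabla g_\lambda(\xi)=0$ a.e. in $Q$. The derivative of a Lipschitz function vanishes a.e. on its zero set, so

$$I+D^2g_\lambda(\xi)\,\xi_\eta=0\quad\text{a.e. in }Q.$$

At these points the inverse of $D^2g_\lambda(\xi)$ is bounded by the Lipschitz constant of $\xi$. Shrinking $O$, we obtain the assertion. ∎

The converse holds for any prescribed $A$.

**Proposition 2.3.** *Let $A$ be a linear map from $R^{k+1}$ to the symmetric $m\times m$ matrices, and let $\varepsilon>0$. There are $\delta>0$, a $C^\infty$ chart, and a $C^\infty$ dual function that satisfies (4) throughout its domain and verifies every extremal $(\xi,\lambda)$ with*

$$|\xi|<\delta,\qquad|\det A(\lambda)|>\varepsilon|\lambda|^m.$$

*The labels $(\xi,\lambda)$ in these charts do not depend on $A$.*

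*Proof.* Fix smooth coordinates $(\xi,\zeta)$ centered at $x_1$ in which $M=\{\zeta=0\}$. Define quadratic forms $F_j$ by $\sum\lambda_jF_j(\xi)=\frac12\langle A(\lambda)\xi,\xi\rangle$, and take

$$\Phi=(\xi,\ \zeta_1+F_1(\xi),\dots,\zeta_k+F_k(\xi)),\qquad G=F_0(\xi)-l(\xi,0).$$

This leaves $\xi$, $y^0$, and the $\zeta$-components of $y$ unchanged, which proves the last assertion. The transformed problem again satisfies (R) near the terminal point. We omit the tildes.

Let $x(t),p(t)$ solve (3) with terminal data $(\xi,\lambda)$. The map $(t,\xi,\lambda)\mapsto(t,p(t))$ is smooth and homogeneous in $\lambda$, and it has $y^0=-\lambda_0$. By (9), at $t=b$ it is injective with invertible differential on the set where $\det A(\lambda)\ne0$. The set

$$\{|\lambda|=1,\ \lambda_0\ge0,\ |\det A(\lambda)|\ge\varepsilon\}$$

is compact. Hence, for small $\delta$, the map sends the stated set of labels, with $b-\delta<t\le b$, diffeomorphically onto a relatively open conic set $P$.

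Put $z(t)=l(x(b))+\int_t^bL\,ds$ and $q=(z,-x)$, and define $V=p\cdot q$ on $P$. Then $\dot q=-H_p$ and $p\cdot H_p=H$. Let $\partial$ denote a derivative with respect to a component of $(\xi,\lambda)$. Transversality gives $p\cdot\partial q=0$ at $t=b$, and

$$\frac d{dt}(p\cdot\partial q)=H_x\,\partial x-(\partial H-H_p\cdot\partial p)=0.$$

Therefore $dV=q\cdot dp-H\,dt$, that is, $V_{y^0}=z$, $V_y=-x$, and $V_t=-H$. This gives (4)–(6). Finally, $-V_y(b,\cdot)$ is a submersion into the terminal manifold, so $V$ verifies these extremals. ∎

## 3. COVERING FAMILIES OF SYMMETRIC MATRICES

A *pencil of order $m$ on $R^d$* is a linear map from $R^d$ to the real symmetric $m\times m$ matrices. Several pencils form a *covering family* if at every $\lambda\ne0$ at least one of them is invertible. In this section $N$ denotes the number of members of such a family.

Covering families of the same order can be added. Families on $R^{d_1}$ and $R^{d_2}$, composed with the two projections, together form a covering family on $R^{d_1+d_2}$.

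We recall the classical facts that we need. Let $\phi(i)$ count the integers in $[1,i]$ congruent to $0,1,2$, or $4$ modulo $8$. Then

$$\phi(i+8)=\phi(i)+4,\qquad \phi(i-1)\le t\iff i\le\rho(2^t),\qquad 2t\le\rho(2^t)\le2t+2.$$

Let $\gamma$ be the Hopf line bundle over $RP^i$. The class $\tau=1-\gamma\in KO(RP^i)$ satisfies $\tau^2=2\tau$ and has order $2^{\phi(i)}$ [1, Theorem 7.4].

By the Radon–Hurwitz theorem, for even $m$ there is a linear family of matrices $C(\mu)$ of order $m/2$, $\mu\in R^{\rho(m/2)}$, with $C^TC=|\mu|^2I$. The *Clifford pencil*

$$(11)\qquad \Gamma(\lambda)=\begin{pmatrix}\mu_0I&C(\mu)\\ C(\mu)^T&-\mu_0I\end{pmatrix},\qquad\lambda=(\mu_0,\mu),$$

satisfies $\Gamma^2=|\lambda|^2I$. For odd $m$ take $\Gamma=\mu_0I$. Adding $N$ copies gives a covering family with

$$(12)\qquad d=N(\rho(m/2)+1).$$

**Proposition 3.1.** *If $N$ pencils of order $m$ form a covering family on $R^d$, then $d\le N+\rho(m^N/2)$.*

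*Proof.* We apply a device of [3] to each pencil $A_i$ separately. Let $K(\mu)$, $\mu\in R^7$, be the skew $8\times8$ matrix of multiplication by an imaginary octonion, so that $K^2=-|\mu|^2I$. Put

$$B_i(\lambda,\mu_1,\dots,\mu_N)=A_i(\lambda)\otimes I_8+I_m\otimes K(\mu_i).$$

Then $B_i^TB_i=A_i^2\otimes I_8+|\mu_i|^2I$. Hence the open sets where the $B_i$ are invertible cover $RP^{d+7N-1}$. Shrink them to closed subcomplexes $Z_i$ that still cover.

Since $B_i$ is odd, it trivializes $8m\gamma$ over $Z_i$. So $8m\tau$ comes from the $KO$ group relative to $Z_i$. The product of these $N$ relative classes lies in the group relative to the whole space, and therefore

$$0=(8m\tau)^N=2^{4N-1}m^N\tau.$$

Thus $\phi(d+7N-1)\le(\nu+4)N-1$. If $d\le N$, there is nothing to prove. Otherwise this reads $\phi(d-N-1)\le\nu N-1$. Hence $\nu\ge1$ and $d-N\le\rho(2^{\nu N-1})=\rho(m^N/2)$. ∎

If $4\mid\nu$, this bound and (12) both equal $(2\nu+1)N$. For other $\nu$ they differ when $N$ is large. We shall show that for most $\nu$, and large $m$, it is (12) that can be improved.

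The first step converts topological data into pencils, by a symmetric form of the familiar linearization of polynomial matrices (compare [5]). Let $\pi:S^{d-1}\to RP^{d-1}$ be the double cover. The direct image $\pi_*W$ of a vector bundle $W$ has fibre $W_\lambda\oplus W_{-\lambda}$.

**Proposition 3.2.** *Let closed subcomplexes $Z_1,\dots,Z_N$ cover $RP^{d-1}$. Suppose that, for each $i$, the class $2^\nu$ lies in the image of $\pi_*:KO(\pi^{-1}Z_i)\to KO(Z_i)$. Then for every sufficiently large multiple $m$ of $2^\nu$ there is a covering family of $N$ pencils of order $m$ on $R^d$.*

*Proof.* Choose a power of two $g\ge2^\nu$ for which there is a pencil $\Gamma$ of order $g$ on $R^d$ with $\Gamma^2=|\lambda|^2I$. In particular $g\gamma$ is trivial.

Let $2^\nu=\pi_*\alpha$ on $Z_i$. For large $t$, the class $\alpha+tg$ is that of a vector bundle $W$. The bundle $\pi_*W$ has class $2^\nu+2tg$ and rank greater than $d$, so it is trivial. Give $W$ a metric and trivialize $\pi_*W$ orthonormally. The operator equal to $1$ on $W_\lambda$ and to $-1$ on $W_{-\lambda}$ is then an invertible symmetric matrix, continuous and odd in $\lambda\in\pi^{-1}Z_i$.

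Extend this matrix to an odd continuous symmetric matrix function on the sphere. Approximate the extension there by a homogeneous polynomial one, $B$, of odd degree $e\ge3$, which is still invertible on $\pi^{-1}Z_i$. Powers of linear forms span the homogeneous polynomials. So $B$ is a finite sum of terms $\psi(\lambda)^evv^T$, with $\psi$ linear and $v$ a constant vector.

Let $R$ be the order-reversing permutation matrix and $T$ the upper shift, both of order $e-1$. The matrix $RT$ is symmetric. For each term of $B$ form the pencil

$$D=R\otimes\Gamma-\psi\,RT\otimes I_g,\qquad\text{for which}\quad D^{-1}=\sum_{j=0}^{e-2}\psi^j\,T^jR\otimes\Gamma^{-j-1}.$$

On the sphere, the upper left block of $D^{-1}$ is $\psi^{e-2}\Gamma^{1-e}=\psi^{e-2}I_g$. Take a unit vector $w$ supported in the first block and put $C=\psi\,wv^T$. Then $C^TD^{-1}C=\psi^evv^T$.

Stack the matrices $C$ into $\mathbf C$, and let $\mathbf D$ be the direct sum of the matrices $D$. On the sphere, the pencil

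$$\begin{pmatrix}0&\mathbf C^T\\ \mathbf C&-\mathbf D\end{pmatrix}$$

has Schur complement $B$. It is therefore invertible on $\pi^{-1}Z_i$. Its order is congruent to $2^\nu$ modulo $g$. Direct sums of copies of this pencil and of $\Gamma$ realize every large multiple of $2^\nu$ as the order. Doing this for each $i$ gives the family. ∎

**Proposition 3.3.** *Let $\nu\ge4$, $\nu\ne7,11$. There is $m_0(\nu)$ such that, for every odd multiple $m\ge m_0(\nu)$ of $2^\nu$ and every $N\ge1$, a covering family of $N$ pencils of order $m$ exists on $R^d$ with $d=N+\rho(m^N/2)$.*

The idea is that, in a stable range, powers of $2$ can be moved from one factor of a product obstruction to another. We use spectra parametrized by a finite complex $Z$ [8]. Write $E(Z)$ for the group of homotopy classes of sections of $E$. Call $E$ *$c$-connective* if the homotopy groups of its fibres vanish in degrees below $c$. We need three standard facts.

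**(a)** If $E$ is $c$-connective and $\dim Z<c$, then $E(Z)=0$. For any $E$, a class that vanishes on the $(c-1)$-skeleton lifts to the $c$-connective cover of $E$. Both statements follow from obstruction theory.

**(b)** If a spectrum $T$ is $c$-connective, $c\ge1$, then the homotopy fibre of $\Sigma^\infty\Omega^\infty T\to T$ is $2c$-connective. This follows from Freudenthal's theorem.

**(c)** Let $Y\to Z$ be a fibration, and let $SY$ be its unreduced fibrewise suspension, pointed by one pole. The other pole defines the stable Euler class in $(\Sigma^\infty SY)(Z)$. If the fibres of $Y$ are $q$-connected, $\dim Z\le2q$, and this class vanishes, then $Y$ has a section [7, §3].

*Proof of Proposition 3.3.* The case $4\mid\nu$ is settled by (12). So let $\nu=4s+r$ with $1\le r\le3$. Put $N^*=2$ if $r=2$, and $N^*=4$ otherwise. Since $4\mid\nu N^*$, the function $d(N)=N+\rho(2^{\nu N-1})$ satisfies $d(N+N^*)=d(N)+d(N^*)$. Families can be added, and (11) settles $N=1$. It therefore suffices to treat $2\le N\le N^*$.

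Put $j=8s+1$ and $h=\rho(2^{rN-1})$. Then $h\le8$ for $r=1,2$, and $h\le24$ for $r=3$. Our assumption on $\nu$ gives

$$(13)\qquad d=Nj+h,\qquad h<j.$$

Let $Z=RP^{d-1}$. Let $S^\gamma$ be the fibrewise one-point compactification of $\gamma$, and let $\chi$ be the class of the zero section $S^0\to S^\gamma$. Over any subcomplex $Z'$, the cofibration $S(\gamma)_+\to S^0\to S^\gamma$ gives an exact sequence

$$(14)\qquad KO(\pi^{-1}Z')\xrightarrow{\ \pi_*\ }KO(Z')\xrightarrow{\ \chi\ }(KO\wedge S^\gamma)(Z').$$

Here we use that the transfer of a finite cover in $KO$ is the direct image [2, Chapter 4]. The same sequence holds for the connective theory $ko$, with the first two groups unchanged.

We draw two consequences. First, $\pi_*1=1+\gamma$, so $\tau\chi=2\chi$. Second, the positive eigenbundle of the Clifford pencil of order $2^{rN}$ on $R^{h+1}$ has trivial direct image. Hence $2^{rN}\chi\in(ko\wedge S^\gamma)(Z)$ vanishes on $RP^h$. By (a), it lifts to an $(h+1)$-connective parametrized spectrum.

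The class $2^{4s-1}\tau$ vanishes on $RP^{8s-1}$. So it lifts to a class $\omega$ with values in $\Sigma^{8s}ko$, the $8s$-connective cover of $KO$. Put

$$E=\Sigma^{8s}ko\wedge S^\gamma,\qquad c_0=\omega\chi\in E(Z),\qquad c=2^rc_0.$$

Then $E$ is $j$-connective, and the image of $c$ in $(KO\wedge S^\gamma)(Z)$ is $2^{\nu-1}\tau\chi=2^\nu\chi$.

The class $2^{rN}c_0=\omega\cdot2^{rN}\chi$ lifts to a $(j+h)$-connective spectrum. Consequently

$$c^{\wedge N}=(2^{rN}c_0)\wedge c_0^{\wedge(N-1)}\in E^{\wedge N}(Z)$$

lifts to an $(Nj+h)$-connective spectrum. By (13) and (a), $c^{\wedge N}=0$.

Represent $c$ by a section of $\Omega^\infty E$. Let $Y\to Z$ be the fibration of fibrewise paths from the zero section to $c$. Its fibre is equivalent to $\Omega^\infty\Sigma^{j-1}ko$ and is $(j-2)$-connected. Evaluation of paths gives a map $\Sigma^\infty SY\to E$ that takes the Euler class to $c$. On fibres it is the suspension of the map in (b) for $T=\Sigma^{j-1}ko$. So its homotopy fibre is $(2j-1)$-connective.

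It follows that the homotopy fibre of

$$(\Sigma^\infty SY)^{\wedge N}\to E^{\wedge N}$$

is $((N+1)j-1)$-connective. By (13), $\dim Z<(N+1)j-1$, so this map is injective on classes of sections.

Now $(SY)^{\wedge N}\simeq S(Y^{*N})$, where $Y^{*N}$ is the fibrewise join. Under this equivalence the Euler class of the join is the $N$th smash power of that of $Y$. It maps to $c^{\wedge N}=0$, and hence it vanishes. The fibres of the join are $(Nj-2)$-connected, and $\dim Z\le2(Nj-2)$. By (c), the join has a section.

As in [13], the sets on which the $N$ join coordinates of this section are positive form an open cover of $Z$, and $Y$ has a section over each of them. On each of them $c$ vanishes, and so does $2^\nu\chi$. Shrink the cover to closed subcomplexes. The sequence (14) and Proposition 3.2 complete the proof. ∎

## 4. THE NUMBER OF CHARTS

We return to the numbers $N$ and $N_0$ of §1. Recall that $m=2^\nu\cdot\text{odd}$.

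**Theorem 4.1.** *Assume (R). Then $N$ is the least number of members of a covering family of order $m$ on $R^{k+1}$. Moreover:*

(i) *One has*

$$k+1\le N+\rho(m^N/2),\qquad N\le\left\lceil\frac{k+1}{\rho(m/2)+1}\right\rceil.$$

*In particular, $N=1$ if and only if $k\le\rho(m/2)$.*

(ii) *$N$ is the least positive integer satisfying (8) if $4\mid\nu$, and also if $\nu\ge4$, $\nu\ne7,11$, and $m\ge m_0(\nu)$.*

(iii) *There are $N$ charts of class $C^\infty$, each with one $C^\infty$ dual function, that together verify all extremals ending in a neighborhood of $x_1$.*

*Proof.* Take $N$ charts as in the definition of $N$, with Hessian pencils $A_1,\dots,A_N$. By Proposition 2.2, some $A_i(\lambda)$ is invertible whenever $\lambda\ne0$ and $\lambda_0\ge0$. Since $A_i(-\lambda)=-A_i(\lambda)$, these pencils form a covering family.

Conversely, given a covering family, compactness provides $\varepsilon>0$ with $\max_i|\det A_i(\lambda)|>\varepsilon|\lambda|^m$ for all $\lambda\ne0$. Apply Proposition 2.3 to each member. This proves the first assertion and (iii).

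A covering family restricts to a covering family on any subspace. Hence (i) and (ii) follow from Proposition 3.1, (12), and Proposition 3.3. ∎

**Theorem 4.2.** *Assume (R). Then*

$$\left\lceil\frac{k+1}{2^\nu}\right\rceil\le N_0\le N.$$

*Consequently $N_0=N=k+1$ for odd $m$, and $N_0=N=\lceil(k+1)/2\rceil$ for $m\equiv2\pmod4$. If $N_0=1$, then $k<\rho(m)$, and hence $m\ge2^{(k-1)/2}$.*

*Proof.* Theorem 4.1(iii), with the construction in Proposition 2.3, gives $N_0\le N$.

Take $N_0$ charts as in the definition of $N_0$, with functions $g^i_\lambda$. The hemisphere $\{|\lambda|=1,\ \lambda_0\ge0\}$ is compact, and $g^i_\lambda$ is odd in $\lambda$. So Proposition 2.1 provides $r>0$ such that, for every $\lambda\ne0$, some $\nabla g^i_\lambda$ is injective on $|\xi|\le r$. For that $i$, the map

$$(15)\qquad S^{m-1}\ni e\mapsto\nabla g^i_\lambda(re)-\nabla g^i_\lambda(0)$$

omits zero and has degree $\pm1$. The sets $O_i\subset RP^k$ on which (15) has these two properties are open, and they cover $RP^k$.

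The map (15) is odd in $\lambda$. Over $O_i$ it therefore gives a map of fibrewise degree $\pm1$ from the trivial sphere bundle to that of $m\gamma$. Such a map preserves the Thom class modulo $2$, and hence the Stiefel–Whitney classes. With $\alpha=w_1(\gamma)$, it follows that

$$w_{2^\nu}(m\gamma)=\binom m{2^\nu}\alpha^{2^\nu}=\alpha^{2^\nu}$$

vanishes on each $O_i$. Multiplying relative classes gives $\alpha^{2^\nu N_0}=0$ on $RP^k$, so $2^\nu N_0\ge k+1$. For $\nu=0,1$ this matches the upper bound in Theorem 4.1(i).

For $N_0=1$ we argue as in [12]. The $k+1$ vectors $\nabla F_j(re)-\nabla F_j(0)$ are linearly independent at every $e\in S^{m-1}$. The first of them has degree $\pm1$ as a function of $e$, and a reflection of $e$ makes the degree $1$. Orthonormalization and homotopy lifting now give $k$ independent tangent vector fields on $S^{m-1}$. By Adams' theorem [1], $k<\rho(m)\le2\nu+2$. ∎

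*Remarks to Theorems 4.1 and 4.2.* (i) The obstruction comes from admitting $y^0=0$. By Proposition 2.3, every normal extremal ending at $x_1$ is verified in the single chart with $A(\lambda)=\lambda_0I$.

(ii) For every $m$ the two theorems give $N\ge(k+1)/\min(2^\nu,2\nu+1)$. Apart from rounding, this is within a factor $7/5$ of the upper bound in Theorem 4.1(i). We have not determined $N$ exactly in the remaining cases, the first of which is $m=4$. Nor have we decided whether $N_0=N$ when $4\mid m$.

(iii) The Clifford construction is not always optimal. If $m$ is a large odd multiple of $64$ and $k=25$, it uses three charts, whereas $N=2$.

(iv) The upper bounds are local near $(b,x_1)$. They supply the conditions (4)–(6) on $V$ and on the candidate. They do not assert that every competitor has a multiplier of bounded variation, which is the condition that defines the comparison class in [11].

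The following example shows that the lower bounds concern true minimizers of a very simple problem.

**Example.** Let $U$ be the closed unit ball of $R^{n+1}$, and put $L=u_0$ and $f=(u_1,\dots,u_n)$. Write $x=(\xi,\zeta)\in R^m\times R^k$, and let $l=0$ on $M=\{\zeta=0\}$. The problem is linear and convex. Hypothesis (R) holds, with $H=|p|$ and $u^*=p/|p|$. The extremals have constant controls $(-\lambda_0,0,\lambda_1,\dots,\lambda_k)/|\lambda|$.

For an admissible pair starting at $(t,\xi,\zeta)$, the mean of the control lies in $U$ and has $\zeta$-component $-\zeta/(b-t)$. Hence the value function is

$$S(t,\xi,\zeta)=-\sqrt{(b-t)^2-|\zeta|^2},\qquad|\zeta|\le b-t.$$

By strict convexity of the ball, each extremal is the unique minimizer from its initial point. The abnormal ones start on $|\zeta|=b-t$, where $S$ falls with infinite slope and the problem is not calm.

If $M$ is a line in $R^n$, Theorem 4.2 shows that exactly $n$ charts are needed. Already for a line in the plane, no choice of $\Phi$ and $G$ allows one dual function to represent all minimizers ending near a given point. For a plane in $R^3$, on the other hand, one chart is enough. Take

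$$\Phi=(\xi_1,\ \xi_2,\ \zeta+\xi_1\xi_2),\qquad G=\tfrac12(\xi_1^2-\xi_2^2).$$

The construction of Proposition 2.3 is then global. On the set $(y^0,y_3)\ne0$ it gives

$$V(t,p)=\frac{2y_1y_2y_3-y^0(y_1^2-y_2^2)}{2\bigl((y^0)^2+y_3^2\bigr)}+(b-t)\sqrt{(y^0)^2+y_3^2},$$

which verifies every minimizer, normal or abnormal. For a hyperplane in $R^4$, two charts are again necessary.

## REFERENCES

1. J. F. Adams, *Vector fields on spheres*, Ann. of Math. (2) **75** (1962), 603–632.
2. J. F. Adams, *Infinite loop spaces*, Ann. of Math. Stud., vol. 90, Princeton Univ. Press, Princeton, NJ, 1978.
3. J. F. Adams, P. D. Lax, and R. S. Phillips, *On matrices whose real linear combinations are nonsingular*, Proc. Amer. Math. Soc. **16** (1965), 318–322; correction, **17** (1966), 945–947.
4. A. A. Agrachev, *Quadratic mappings in geometric control theory*, J. Soviet Math. **51** (1990), 2667–2734.
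5. M. F. Atiyah and R. Bott, *On the periodicity theorem for complex vector bundles*, Acta Math. **112** (1964), 229–247.
6. F. H. Clarke and R. B. Vinter, *Local optimality conditions and Lipschitzian solutions to the Hamilton–Jacobi equation*, SIAM J. Control Optim. **21** (1983), 856–870.
7. J. R. Klein and E. B. Williams, *Homotopical intersection theory I*, Geom. Topol. **11** (2007), 939–977.
8. J. P. May and J. Sigurdsson, *Parametrized homotopy theory*, Math. Surveys Monogr., vol. 132, Amer. Math. Soc., Providence, RI, 2006.
9. E. Młynarska, *Dual sufficient optimality conditions for optimal control*, Control Cybernet. **30** (2001), no. 1.
10. A. Nowakowski, *Field theories in the modern calculus of variations*, Trans. Amer. Math. Soc. **309** (1988), 725–752.
11. A. Nowakowski, *The dual dynamic programming*, Proc. Amer. Math. Soc. **116** (1992), 1089–1096.
12. V. Ovsienko and S. Tabachnikov, *On fibrations with flat fibres*, Bull. London Math. Soc. **45** (2013), 625–632.
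13. A. S. Schwarz, *The genus of a fiber space*, Amer. Math. Soc. Transl. (2) **55** (1966), 49–140.
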